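# A Short Proof of a Corrected Regret Bound for News-Driven CVaR-sensitive Online Portfolio Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Zhu, Zheng and Wang (IJCAI 2021) state a high-probability dynamic regret bound for CAND, a news-driven method for selecting portfolios with small conditional value at risk (CVaR). We show that their theorem is false as printed, and we give a short proof of a corrected version. The correction reverses one test in the filter, keeps the news step out of the stored iterate, and clips the forecast while enlarging the gradient constant to account for the number $M$ of assets. For bounded returns, with CVaR conditional on the past and the current news, the corrected method satisfies the original inequality with one constant $1$ replaced by an explicit function of the failure probability $\beta$. This function is at most $1$ when $M\ge30$ and $\beta\ge10^{-4}$. The proof needs no assumption on the quality of the news.

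## 1 Introduction

CVaR measures the expected loss in the worst $\alpha$-fraction of outcomes. In CVaR-sensitive online portfolio selection (CS-OLPS), an investor tries to follow the portfolio of least CVaR while the distribution of returns changes. CAND [Liang *et al.*, 2021] runs gradient descent at several scales, amends each iterate by a filtered news step, and averages the results. Its main theorem (Theorem 4.1 there) bounds the regret by a term of order $\sqrt{T(1+V)}$, minus $v\delta$. Here $V$ is the movement of the optimum, $\delta$ is the filtering threshold, and $v$ counts the rounds in which all scales accept the news step.

A flat market shows that this cannot hold as printed. If all returns and news features are zero, the filter can accept a step of length zero in every round. Then $v=T$ and the bound becomes negative, although the regret is zero.

A correct statement must overcome three difficulties. **(CH1)** *The printed filter accepts short steps, which need not gain anything.* **(CH2)** *Accepted steps are stored, so stale news can cancel the learning in every round.* **(CH3)** *The printed bound depends on neither $M$ nor $\beta$, which no deterministic method can achieve.*

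Our proof rests on one observation. Once CH1 and CH2 are repaired, the term $-v\delta$ does not require the news step to lower the loss. The projection inequality already rewards a long step, whatever its direction. Collecting this reward doubles the usual gradient term, and the stated constants leave room for the doubling. The confidence bound for ridge regression, the case analysis of gradient errors and the descent lemma (Lemma 3.1 of the source) all become unnecessary.

Our contributions are as follows: (1) we give a three-step proof of the bound for the corrected method, for bounded returns and arbitrary news (Theorem 4.1); (2) we show what the proof gives for the printed update when the forecast is clipped and the gradient constant is enlarged (Proposition 4.2); (3) we refute the printed theorem with counterexamples for CH1–CH3 (Section 5).

## 2 Related Work

The closest work on dynamic regret is Ader [Zhang *et al.*, 2018]. CAND's scales, prior weights and bound, apart from $-v\delta$, have the form of its Theorem 4. Our choice of scale and our treatment of the weights follow that analysis, and the telescoping argument is due to Zinkevich [2003]. Wang *et al.* [2026] and Yu and Zhao [2026] give simple reductions for dynamic regret, but for other algorithms. The CVaR loss comes from Rockafellar and Uryasev [2000], and Cardoso and Xu [2019] use it online.

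Predictions have been used in two relevant ways. Lesage-Landry *et al.* [2020] accept a predictive step when it is long, and prove that it lowers the loss by $\delta$. That argument needs an accurate forecast and a Lipschitz gradient, and the CVaR loss has no Lipschitz gradient. Optimistic gradient descent [Chiang *et al.*, 2012; Rakhlin and Sridharan, 2013] instead keeps the predictive step out of the stored iterate. Our corrected update is this method, and Eq. (6) below is its known one-step inequality. Zhao *et al.* [2024] exploit such negative terms in ensembles. What we add is the use of that term to obtain $-v\delta$ within Ader's constants, and the counterexamples.

Liang *et al.* defer their proofs to a longer version, which we have not seen. Our comparisons refer to the ingredients in the published text.

## 3 Methodology

### 3.1 Problem Settings and Preliminaries

In round $t\le T$, the investor sees a news feature $\mathbf n_t\in\mathbb R^d$, chooses $\mathbf w_t$ in the simplex $\mathcal W\subset\mathbb R^M$, and observes returns $\mathbf r_t\in[C_1,C_2]^M$. Put $\Delta=C_2-C_1$, $\mathcal Z=[-C_2,-C_1]$ and $\mathcal X=\mathcal W\times\mathcal Z$. Norms are Euclidean, and $\Pi$ is the projection onto $\mathcal X$.

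**Definition 3.1** (Loss and CVaR). *For $\alpha\in(0,1]$ and $\mathbf x=(\mathbf w,z)\in\mathcal X$, let*
$$\ell(\mathbf x;\mathbf r)=z+\tfrac1\alpha[-\mathbf w^\top\mathbf r-z]_+,\qquad \ell_t=\ell(\cdot\,;\mathbf r_t).$$
*Let $F_t(\mathbf x)$ be the expectation of $\ell_t(\mathbf x)$ given the past and $\mathbf n_t$, and let $\mathrm{CVaR}_t(\mathbf w)=\min_{z\in\mathcal Z}F_t(\mathbf w,z)$.*

The loss is convex. Its subgradient $\nabla\ell$ is taken to be $(-\mathbf r/\alpha,\,1-1/\alpha)$ if $-\mathbf w^\top\mathbf r>z$, and $(\mathbf 0,1)$ otherwise.

**Definition 3.2** (Regret). *Let $(\mathbf w_t^*,\zeta_t)$ minimize $F_t$, chosen measurably from the past and $\mathbf n_t$. Let $z_t^*\in\mathcal Z$ satisfy $\ell_t(\mathbf w_t^*,z_t^*)\le\ell_t(\mathbf w_t^*,\zeta_t)$. Define*
$$R_T=\sum_{t=1}^T\big[\mathrm{CVaR}_t(\mathbf w_t)-\mathrm{CVaR}_t(\mathbf w_t^*)\big],$$
$$P_T=\sum_{t=2}^T|\mathbf w_t^*-\mathbf w_{t-1}^*|,\qquad Q_T=\sum_{t=2}^T|z_t^*-z_{t-1}^*|,\qquad V=P_T+Q_T.$$

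The source's $z_t^*$ can be read as a minimizer of $F_t(\mathbf w_t^*,\cdot)$ or of $\ell_t(\mathbf w_t^*,\cdot)$. Definition 3.2 covers both readings.

Let $D=\sqrt{1+\Delta^2}$ and $k=\lfloor\frac12\log_2(1+\frac{4V}{7D})\rfloor+1$. For a gradient constant $G$, put
$$B(\kappa)=\frac{GD\sqrt{2T}}2\big[\kappa+2\ln(k+1)\big]+\frac{3G}4\sqrt{2T(7D^2+4DV)}.$$
The printed theorem asserts that, with probability $1-\beta$,
$$R_T\le B(1)-v\delta, \tag{1}$$
where $G$ equals $G_0=\sqrt{\max(|C_1|,|C_2|)^2+(1-\alpha)^2}/\alpha$.

### 3.2 Overview of CAND

There are $N=\lceil\frac12\log_2(1+4T/7)\rceil+1$ instances, with parameters
$$\eta_h=\frac{2^{h-1}D}{G}\sqrt{\frac7{2T}},\qquad b_1^h=\frac{1+1/N}{h(h+1)},\qquad \gamma=\frac{\sqrt{2/T}}{GD}.$$
Each instance starts at $\mathbf y_1=\Pi[(\frac1M\mathbf 1,0)]$. Round $t$ proceeds as follows.

1. **Forecast.** Compute $\bar{\mathbf r}_t=\sum_{\tau<t}(\mathbf n_t^\top\mathbf A_t^{-1}\mathbf n_\tau)\,\mathbf r_\tau$, where $\mathbf A_t=\lambda\mathbf I+\sum_{\tau<t}\mathbf n_\tau\mathbf n_\tau^\top$.
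2. **Filter.** Instance $h$ computes $\bar{\mathbf g}=\nabla\ell(\mathbf y_t^h;\bar{\mathbf r}_t)$ and the step length $s=|\Pi[\mathbf y_t^h-\eta_h\bar{\mathbf g}]-\mathbf y_t^h|$. It accepts if $|\bar{\mathbf g}|\ge\epsilon_t^h$ and
$$s\le f_t^h:=\epsilon_t^h\eta_h/2+\sqrt{(\epsilon_t^h\eta_h)^2/2+\eta_h\delta}. \tag{2}$$
Set $\mathbf m_t^h=\bar{\mathbf g}$ on acceptance and $\mathbf m_t^h=\mathbf 0$ otherwise. Put $\mathbf x_t^h=\Pi[\mathbf y_t^h-\eta_h\mathbf m_t^h]$.
3. **Play.** Use $\mathbf x_t=(\mathbf w_t,z_t)=\sum_hb_t^h\mathbf x_t^h$, and observe $\mathbf r_t$.
4. **Reweight.** Set $b_{t+1}^h\propto b_t^he^{-\gamma\hat\ell_t^h}$, where $\hat\ell_t^h=\langle\nabla\ell_t(\mathbf x_t),\mathbf x_t^h-\mathbf x_t\rangle$.
5. **Update.** With $\mathbf g_t^h=\nabla\ell_t(\mathbf x_t^h)$, set
$$\mathbf y_{t+1}^h=\Pi[\mathbf x_t^h-\eta_h\mathbf g_t^h]. \tag{3}$$

The count $v$ is the number of rounds in which every instance accepts. The error estimates $\epsilon_t^h$ are those of Eq. (5) in the source. Our upper bounds use only $\epsilon_t^h\ge0$.

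### 3.3 The Corrected Method

**Correction 1 (for CH1).** Replace the test in Eq. (2) by $s\ge f_t^h$.

**Correction 2 (for CH2).** Replace Eq. (3) by $\mathbf y_{t+1}^h=\Pi[\mathbf y_t^h-\eta_h\mathbf g_t^h]$.

**Correction 3 (for CH3).** Clip $\bar{\mathbf r}_t$ to $[C_1,C_2]^M$, and use
$$G=\sqrt{1+MK^2}/\alpha,\qquad K=\max(|C_1|,|C_2|,\Delta).$$

Every subgradient then has norm at most $G$. A difference of two subgradients is $\mathbf 0$, $\pm(\mathbf r,1)/\alpha$ or $(\mathbf r-\mathbf r',0)/\alpha$ with $\mathbf r,\mathbf r'\in[C_1,C_2]^M$, so it also has norm at most $G$. Hence
$$|\mathbf g_t^h-\mathbf m_t^h|^2+|\mathbf m_t^h|^2\le2G^2. \tag{4}$$

## 4 Theoretical Analysis

We cite only two standard facts [Cesa-Bianchi and Lugosi, 2006, Appendix A].

- *Hoeffding's lemma.* If $Y$ has mean zero and lies in an interval of length $L$, then $\mathbb Ee^{aY}\le e^{a^2L^2/8}$ for all real $a$.
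- *The Hoeffding–Azuma inequality.* If each of $T$ martingale differences lies in a predictable interval of length $L$, their sum is at most $L\sqrt{T\ln(1/\beta)/2}$ with probability at least $1-\beta$.

**Theorem 4.1.** *In the setting of Section 3.1, let $\delta>0$ and $\beta\in(0,1)$, and let the news be arbitrary. With probability at least $1-\beta$, CAND with Corrections 1–3 satisfies*
$$R_T\le B(\kappa)-v\delta,\qquad \kappa=\theta\sqrt{\ln(1/\beta)}+\frac{\theta^2}4,\qquad\theta=\frac{2\Delta}{\alpha GD}. \tag{5}$$
*Moreover, $\kappa\le1$ if $\beta\ge e^{-M/4}$, or if $M\ge30$ and $\beta\ge10^{-4}$. In these cases Eq. (1) holds with the $G$ of Correction 3.*

*Proof.* Put $\mathbf u_t=(\mathbf w_t^*,z_t^*)$ and $L=2\Delta/\alpha$. Since $V\le(\sqrt2+\Delta)T<4DT$, we have $4^{k-1}\le1+\frac{4V}{7D}<4^N$. Thus $k\le N$, and instance $k$ exists. Steps 1 and 2 hold on every sample path.

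**Step 1: instance $k$.** Fix $t$, write $\eta,\mathbf x,\mathbf y,\mathbf g,\mathbf m$ for the quantities of instance $k$, and put $\mathbf y'=\mathbf y_{t+1}^k$. The optimality condition for a projection $\mathbf p=\Pi[\mathbf y-\eta\mathbf a]$ is $\langle\mathbf p-\mathbf y+\eta\mathbf a,\mathbf q-\mathbf p\rangle\ge0$ for all $\mathbf q\in\mathcal X$. Applying it to $\mathbf y'$ and to $\mathbf x$ gives the first two lines below. The third is the AM–GM inequality.
$$\begin{aligned}
2\eta\langle\mathbf g,\mathbf y'-\mathbf u_t\rangle&\le|\mathbf y-\mathbf u_t|^2-|\mathbf y'-\mathbf u_t|^2-|\mathbf y-\mathbf y'|^2,\\
2\eta\langle\mathbf m,\mathbf x-\mathbf y'\rangle&\le|\mathbf y-\mathbf y'|^2-|\mathbf x-\mathbf y'|^2-|\mathbf x-\mathbf y|^2,\\
2\eta\langle\mathbf g-\mathbf m,\mathbf x-\mathbf y'\rangle&\le\eta^2|\mathbf g-\mathbf m|^2+|\mathbf x-\mathbf y'|^2.
\end{aligned}$$
Their sum is
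$$2\eta\langle\mathbf g,\mathbf x-\mathbf u_t\rangle\le|\mathbf y-\mathbf u_t|^2-|\mathbf y'-\mathbf u_t|^2+\eta^2|\mathbf g-\mathbf m|^2-|\mathbf x-\mathbf y|^2. \tag{6}$$
Add $2|\mathbf x-\mathbf y|^2$ to both sides. Convexity, the bound $|\mathbf x-\mathbf y|\le\eta|\mathbf m|$ and Eq. (4) give
$$\ell_t(\mathbf x)-\ell_t(\mathbf u_t)+\frac{|\mathbf x-\mathbf y|^2}{\eta}\le\frac{|\mathbf y-\mathbf u_t|^2-|\mathbf y'-\mathbf u_t|^2}{2\eta}+\eta G^2. \tag{7}$$
In each round counted by $v$, Correction 1 gives $|\mathbf x-\mathbf y|^2/\eta\ge\delta$.

To sum Eq. (7), move the origin to $\mathbf y_1$. Every point of $\mathcal X$ then has norm at most $D$, because $|\mathbf w-\frac1M\mathbf 1|^2=|\mathbf w|^2-\frac1M\le1$. The numerators on the right sum to at most
$$|\mathbf u_1|^2+\sum_{t=2}^T\Big(|\mathbf u_t|^2-|\mathbf u_{t-1}|^2-2\langle\mathbf y_t^k,\mathbf u_t-\mathbf u_{t-1}\rangle\Big)\le D^2+2DV.$$
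Let $S=G\sqrt{T(7D^2+4DV)/2}$ and $\rho=\eta G^2T/S$. Then $\rho=2^{k-1}/\sqrt{1+4V/(7D)}\in(\frac12,1]$, and
$$\sum_t\big[\ell_t(\mathbf x_t^k)-\ell_t(\mathbf u_t)\big]+v\delta\le\frac{7D^2+4DV}{4\eta}+\eta G^2T=S\Big(\frac1{2\rho}+\rho\Big)\le\frac{3S}2. \tag{8}$$
The last inequality is $(2\rho-1)(\rho-1)\le0$.

**Step 2: the weights.** For either form of the subgradient, $\langle\nabla\ell_t(\mathbf x_t),\cdot\rangle$ varies by at most $L$ on $\mathcal X$. Also $\sum_hb_t^h\hat\ell_t^h=0$. By Hoeffding's lemma, each normalizer $\sum_hb_t^he^{-\gamma\hat\ell_t^h}$ is at most $e^{\gamma^2L^2/8}$. Therefore
$$1\ge b_{T+1}^k\ge(k+1)^{-2}\exp\Big(-\gamma\sum_t\hat\ell_t^k-T\gamma^2L^2/8\Big).$$
Since $T\gamma^2L^2/8=\theta^2/4$, convexity yields
$$\sum_t\big[\ell_t(\mathbf x_t)-\ell_t(\mathbf x_t^k)\big]\le-\sum_t\hat\ell_t^k\le\frac{2\ln(k+1)+\theta^2/4}{\gamma}. \tag{9}$$

**Step 3: from losses to CVaR.** Let $X_t=\ell_t(\mathbf x_t)-\ell_t(\mathbf w_t^*,\zeta_t)$. Its conditional mean is $F_t(\mathbf x_t)-\mathrm{CVaR}_t(\mathbf w_t^*)$, which is at least the regret of round $t$. Each hinge term lies in $[0,\Delta/\alpha]$, so $X_t$ lies in the predictable interval of length $L$ centered at $z_t-\zeta_t$. By the Hoeffding–Azuma inequality and the choice of $z_t^*$, with probability at least $1-\beta$,
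$$R_T\le\sum_t\big[\ell_t(\mathbf x_t)-\ell_t(\mathbf u_t)\big]+\frac{\theta\sqrt{\ln(1/\beta)}}\gamma. \tag{10}$$
Adding Eqs. (8)–(10) proves Eq. (5), because $1/\gamma=GD\sqrt{2T}/2$ and $3S/2$ is the second term of $B$.

Finally, Cauchy–Schwarz gives $\alpha GD\ge\Delta+\sqrt MK$, so $\theta\le2/(1+\sqrt M)$. If $\ln(1/\beta)\le M/4$, then $\kappa\le\frac{\sqrt M}{1+\sqrt M}+\frac1{(1+\sqrt M)^2}\le1$. If $M\ge30$ and $\beta\ge10^{-4}$, then $\kappa\le0.309\cdot3.04+0.024<1$. ∎

Three remarks follow from the theorem and its proof.

First, the condition $M\ge30$, $\beta\ge10^{-4}$ covers the numbers of assets and the confidence level in all the source's experiments.

Second, the proof of Eq. (5) needs only Eq. (4) from Correction 3. If $\bar{\mathbf g}$ is shortened to length at most $G/3$, then Eq. (4) holds for any bound $G$ on $|\nabla\ell_t|$, since $(4/3)^2+(1/3)^2<2$. This variant satisfies Eq. (5) with the printed $G_0$ when $\alpha\le\frac12$ and $|\mathbf r_t|\le\max(|C_1|,|C_2|)$ in Euclidean norm.

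Third, the term $-v\delta$ is not evidence that news helps, since it holds for wrong forecasts too. If $v>0$, then instance 1 accepts at least once, so $\delta\le\eta_1G^2$ and $v\delta\le GD\sqrt{7T/2}$. In particular, $v=0$ for fixed $\delta$ and large $T$. Some restriction of this kind is unavoidable, because $R_T\ge0$.

The same proof also applies to the printed update, with a different last term.

**Proposition 4.2.** *Apply only Correction 3, and use any acceptance rule that depends on the past and the current news. With $\mathbf u_t=(\mathbf w_t^*,z_t^*)$ and probability at least $1-\beta$,*
$$R_T\le B(\kappa)-\sum_t\langle\mathbf m_t^k,\mathbf y_t^k-\mathbf u_t\rangle.$$

*Proof.* Projection is nonexpansive, so in the notation of Step 1,
$$\begin{aligned}|\mathbf x-\mathbf u_t|^2&\le|\mathbf y-\mathbf u_t|^2-2\eta\langle\mathbf m,\mathbf y-\mathbf u_t\rangle+\eta^2G^2,\\ |\mathbf y'-\mathbf u_t|^2&\le|\mathbf x-\mathbf u_t|^2-2\eta\langle\mathbf g,\mathbf x-\mathbf u_t\rangle+\eta^2G^2.\end{aligned}$$
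Adding these and using convexity gives Eq. (7) with $\langle\mathbf m,\mathbf y-\mathbf u_t\rangle$ in place of $|\mathbf x-\mathbf y|^2/\eta$. The rest is unchanged. ∎

## 5 Counterexamples

This section answers three questions. **Q1:** Can the printed test be kept? **Q2:** Can the printed update be kept? **Q3:** Can some other method attain Eq. (1) as printed?

### 5.1 Settings

In Results 1 and 2, we fix $\beta$, take $d=\lambda=1$, and allow any fixed $G>0$. Clipping has no effect in these examples. The source sets
$$\epsilon_t=|\mathbf n_t|_{\mathbf A_t^{-1}}\Big(\sqrt{2\ln\big(\sqrt{\det\mathbf A_t}/(\sqrt d\,\beta)\big)}+\sqrt d\Big).$$
We need two cases of its definition of $\epsilon_t^h$, where $\mathbf y_t^h=(\mathbf w,z)$:

- If $-\mathbf w^\top\bar{\mathbf r}_t+\epsilon_t\le z$, then $\epsilon_t^h=0$.
- If $-\mathbf w^\top\bar{\mathbf r}_t-\epsilon_t>z$, then $\epsilon_t^h=\sqrt M\epsilon_t/\alpha$.

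### 5.2 Results and Analysis

**Result 1: The printed test (for Q1).** *With the test in Eq. (2) and either update, Eq. (1) fails in a deterministic market for every $\delta>0$ and all large $T$.*

*Proof.* Take $C_1<0=C_2$, $\mathbf r_t=\mathbf 0$ and $\mathbf n_t=0$. The forecast is exact and $\epsilon_t=\epsilon_t^h=0$. Every subgradient used is $(\mathbf 0,1)$, and $z=0$ is the left endpoint of $\mathcal Z$, so no iterate moves. Every instance accepts in every round, giving $v=T$. A constant comparator has $V=0$. Thus $R_T=0$, while $B(1)-v\delta=O(\sqrt T)-T\delta$. ∎

These accepted steps do not lower the loss, so the example also refutes the source's Lemma 3.1.

**Result 2: The printed update (for Q2).** *With Eq. (3), for all large even $T$ there is a deterministic market with $V=\sqrt2$ and $R_T\ge T/16$. This holds for the printed test with $\delta=10D/G$, and for the reversed test with $\delta=1/T$.*

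*Proof.* Take $M=2$, $\alpha=1$, $[C_1,C_2]=[-1,0]$ and $\mathbf n_t=1$. Let the loss vector $\mathbf c_t=-\mathbf r_t$ be $(\frac14,1)$ for $t\le T/2$ and $(\frac12,\frac14)$ afterwards. The optimal asset switches once and $z_t^*=0$ is admissible, so $V=\sqrt2$.

The forecast loss is $\bar{\mathbf c}_t=\frac1t\sum_{\tau<t}\mathbf c_\tau$. It always satisfies $\bar c_{t,2}\ge\bar c_{t,1}$. For $t>T/2$, both entries are at least $\frac18$, and
$$\bar c_{t,2}-\bar c_{t,1}\ge\tfrac1T\big(\tfrac{3T}8-\tfrac T8\big)=\tfrac14.$$

Fix an instance with scale $\eta$, and note that $\eta_1\le\eta\le5D/G$. Its $z$-coordinate stays at $0$. A step with gradient $(\mathbf c,0)$ moves the weight $p$ of asset 1 to $p+\eta(c_2-c_1)/2$, clipped to $[0,1]$. Hence $p\ge\frac12$ through round $T/2+1$.

In each later round, the gradient step lowers $p$ to $\max(p-\eta/8,0)$. The news step, if accepted, raises it by at least $\min(\eta/8,1)$, which undoes the decrease. The news step therefore has length $s$ with $c\eta\le s\le\sqrt2\eta$, for a constant $c>0$.

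It remains to check acceptance in these rounds. We have $\epsilon_t=O(\sqrt{\ln T/T})$, so for large $T$ we get $\epsilon_t^h=\sqrt2\epsilon_t\le|\bar{\mathbf g}|$. If $\delta=10D/G\ge2\eta$, then $f_t^h\ge\sqrt2\eta\ge s$, and the printed test accepts. If $\delta=1/T$, then $f_t^h/\eta\to0$ uniformly in $t$ and $h$, and the reversed test accepts.

Every instance, and hence their average, keeps weight at least $\frac12$ on asset 1. Each round of the second half costs at least $\frac18$. ∎

**Result 3: Dependence on $M$ and $\beta$ (for Q3).** *Let $\Delta>0$. For every deterministic method and every $T$, there is a stationary market with $V=0$ in which $R_T\ge\Delta T/4$ with probability at least $\frac12$ if $M=2^{T+1}$, and with probability at least $2^{-T}$ if $M=2$.*

*Proof.* We use a standard change of measure, with $\mathbf n_t=0$. Under $\mathbb P_0$, all returns are independent and uniform on $\{C_1,C_2\}$. The law $\mathbb P_i$ is the same except that asset $i$ always returns $C_2$.

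Under $\mathbb P_i$, the optimum is asset $i$ with $z_t^*=-C_2$. Since CVaR is at least the mean loss, $R_T\ge\frac\Delta2\sum_t(1-w_{t,i})$. Let $E_i$ be the set of return sequences on which $\sum_tw_{t,i}>T/2$. These sets are disjoint, and $R_T\ge\Delta T/4$ outside $E_i$.

Since $\mathbb P_i\le2^T\mathbb P_0$, we have $\sum_i\mathbb P_i(E_i)\le2^T$. For $M=2^{T+1}$, some $i$ therefore has $\mathbb P_i(E_i)\le\frac12$. For $M=2$, the sequence with all returns equal to $C_2$ has probability $2^{-T}$ under both $\mathbb P_1$ and $\mathbb P_2$, and it lies outside $E_1$ or outside $E_2$. ∎

With $G=G_0$ and $V=0$, the bound $B(1)$ is $O(\sqrt T)$ uniformly in $M$ and $\beta$. Result 3 thus shows that a valid bound must depend on both.

## 6 Conclusions and Future Work

The regret theorem for CAND is false as printed. After Corrections 1–3, its inequality holds for bounded returns and arbitrary news, with the constant $1$ replaced by $\kappa$. The proof uses only the projection inequality and Hoeffding's bounds. Our counterexamples show that neither the printed test nor the printed update can be kept in general, and that some dependence on $M$ and $\beta$ is necessary. They do not show that clipping or the factor $\sqrt M$ is necessary, and they do not bear on the source's experiments. A natural next step is an entropic update aiming at logarithmic dependence on $M$.
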